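# ONE SCORE IS ENOUGH IF IT IS REPRICED: SHARP SCALING LAWS FOR SCORE-BASED DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How good can a trained model be when its data are chosen from per-example scores? We determine the optimal exponent for ridge-regularized linear heads on Gaussian features, when a constant fraction of the pool is kept. A rule may compute arbitrary scores of bounded length. It may also, $T$ times, observe the total gradient of the data it has chosen and reprice. Without such feedback, no rule with short scores beats the $1/B$ excess loss of sampling $B$ examples from the target. With feedback, one bit per example attains the best exponent available to any short score. For isotropic features in dimension $d$, the optimal excess loss is $(d/B)^{1+\gamma+\dots+\gamma^T}$ up to subpolynomial factors. Here $\gamma=1/2$ for logistic regression, $3/4$ for least squares, and $1$ if examples may be reweighted. For power-law spectra we obtain the exponent in closed form, together with the number of static scores that one repricing replaces.

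## 1 INTRODUCTION

Many selection rules reduce each example to a few numbers, such as its influence on each target capability, and choose a subset from the resulting table (Xia et al., 2024; Dai et al., 2025). Anonymous (2027) ask when one such number suffices, and argue that a candidate should be priced against the data already selected. Their theory concerns a single gradient step. In their experiments, rules that read the influence table struggle to beat random sampling, and gradient matching does best. They leave open what holds after training, which capabilities to score, and whether prices can guide gradient matching.

We study these questions for the fully trained model. **The exponent of the excess loss is set by how often a rule sees what its selection is missing. Without that feedback, changing the exponent takes polynomially many scores per example.** There are three main results.

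- **A lower bound for all scores.** The bound allows nonlinear and adaptively chosen scores, unlimited computation, full knowledge of the distribution, and arbitrary revision of earlier choices (Proposition 2, Theorem 3).
- **A matching rule with one bit per example.** After each feedback step the rule computes a new price and adds a batch that cancels the measured error. The two bounds give exact exponents for every fixed number of steps (Theorems 1 and 2).
- **Small gradients are valuable.** The exponent depends on how many examples have small residuals. For least squares, keeping only examples with large residuals is polynomially suboptimal as soon as there is feedback (Corollary 1).

## 2 Related work

**Theory of selection by scores.** Ayed & Hayou (2023) show that keeping the top-scoring examples can make training inconsistent. Kolossov et al. (2024) analyze independent selection, and in fixed dimension optimize the constant in front of the $1/B$ rate. Sorscher et al. (2022) beat power laws for a noiseless perceptron by letting the kept fraction vanish. Cui & Lu (2026) derive asymptotics for iterated training and pruning. These works analyze specified families of rules. Our lower bound also covers rules that choose jointly from the whole score table.

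**Matching and repricing.** Balanced sampling (Deville & Tillé, 2004), herding (Chen et al., 2010), teaching by subsets (Ma et al., 2018) and GRAD-MATCH (Killamsetty et al., 2021) can beat independent sampling. They use whole feature or gradient vectors, or update a residual after every pick. Correcting an error by successively smaller batches is an idea from revenue management, where $M$ re-solves give regret about $n^{2^{-M}}$ over horizon $n$ (Jasin & Kumar, 2012; Li et al., 2024). Our isotropic schedule for $\gamma=1/2$ follows that pattern. To our knowledge, the lower bounds and the dependence on spectrum, residuals and score length are new.

**Information constraints.** Lower bounds are known for estimation from few bits per sample (Shamir, 2014) and from first-order iterations (Celentano et al., 2020). We must handle bits and matrix-vector products together, and each breaks the structure used to analyze the other. We borrow a bound on projected densities (Ball, 1989; Rudelson & Vershynin, 2015) and the dimensional Talagrand inequality (Bakry et al., 2012).

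## 3 Scores, feedback, and the trained model

**Model.** The pool has $N=\lfloor C_0B\rfloor$ independent examples $(x_i,y_i)\sim P$, and $B\to\infty$. Constants $c,C$ do not depend on $B$. Features are $x=\Lambda^{1/2}\xi$ with $\xi\sim N(0,I_d)$ and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. We assume $\lambda_1\le1$, $\operatorname{tr}\Lambda\le B$ and $\lambda_{\min(d,B)}\ge B^{-C}$. The law of $y$ given $x$ depends on at most $K$ linear functions of $x$, for instance one teacher per domain.

The loss $\ell(u,y)$ is convex in $u$, with a 1-Lipschitz derivative $\ell'$. A *selection* is $w\in\{0,1\}^N$ with $\sum_iw_i\ge B$. A *weighted selection* allows $w\in[0,1]^N$. For a fixed $\mu>0$, training returns
$$\theta(w)=\arg\min_\theta\ \sum_iw_i\,\ell(\theta^\top x_i,y_i)+\tfrac{B\mu}{2}\|\theta\|^2 .$$

Capability $k$ has a convex, $C$-smooth population loss $L_k$ that includes the penalty $\frac\mu2\|\theta\|^2$. For a probability vector $q$, let $\theta^\dagger$ minimize $L_q=\sum_kq_kL_k$. We study the excess loss
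$$\mathcal E=L_q(\theta(w))-L_q(\theta^\dagger).$$
For the minimax choice of $q$, lower bounds on $\mathcal E$ also apply to the excess worst-capability loss.

The *residual* of an example is $\rho=\ell'(\theta^{\dagger\top}x,y)$. The training objective has gradient $e(w)=\sum_iw_i\rho_ix_i+B\mu\theta^\dagger$ at the target. That objective is $B\mu$-strongly convex. It is also $CB$-smooth with probability $1-o(1)$, because the feature matrix has norm $O(\sqrt N+\sqrt{\operatorname{tr}\Lambda})$. On that event, for all $w$,
$$c\,\|e(w)\|^2/B^2\le\mathcal E\le C\,\|e(w)\|^2/B^2 .\tag{1}$$

**Assumptions.**

**(A1)** *The target is reachable.* $\mathbb E\rho^4\le C$, and some law $Q_0$ with $dQ_0/dP\le C$ has $\mathbb E_{Q_0}[\rho x]=-\mu\theta^\dagger$.

**(A2)** *Residuals have index $\alpha\in(0,\infty]$.* There is a set $\mathcal X$ with $P(x\in\mathcal X)\ge c$ such that, for all $t\in(0,1]$, $x\in\mathcal X$ and both signs,
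$$P(|\rho|\le t)\le Ct^\alpha,\qquad P(ct\le\pm\rho\le t\mid x)\ge ct^\alpha .$$
Index $\infty$ means that the first bound holds for every finite $\alpha$, with $C=C_\alpha$, and the second holds for $t=1$.

Suppose the pool mixes domains with linear teachers of bounded norm, and each capability is the loss on one domain. If $q_k$ is at most a constant times the pool share of domain $k$, then (A1) holds with $Q_0$ the $q$-mixture of the domains. Taking $\mathcal X$ to be a set on which the relevant predictions are bounded gives (A2). The index is $1$ for least squares with Gaussian label noise and $\infty$ for logistic regression.

For selections we set
$$\gamma=\frac{2+\alpha}{2+2\alpha}\qquad(\gamma=\tfrac12\text{ if }\alpha=\infty).$$
For weighted selections we set $\gamma=1$.

**Definition 1 ($(b,T)$-rule).** A rule knows $P$, $\theta^\dagger$ and all residuals $\rho_i$, and may randomize. Before it outputs $w$, it makes two kinds of queries, adaptively and in any order.

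- *Score.* It learns any binary function of one example. Each example answers at most $b$ such queries.
- *Feedback.* It chooses $v\in\mathbb R^N$ and learns $\sum_iv_ix_i$ within error $B^{-p}\|v\|$. It may do this $T$ times.

The precision $p$ is an arbitrarily large constant. Upper bounds hold for all admissible answers. Lower bounds hold when the answers carry a suitable Gaussian perturbation of this size.

With $v_i=w_i\rho_i$, feedback reveals $e(w)$. The total gradient at any other checkpoint costs one feedback query and $O(\log B)$ bits per example.

We write $X\lesssim Y$ if, for every $\varepsilon>0$, $X\le B^\varepsilon Y$ with probability $1-o(1)$.

### 3.1 How much is a score worth?

**Theorem 1 (Power-law spectrum).** *Let $\lambda_i=i^{-a}$ with $a>1$, and let $d\ge B$. Fix $T\ge0$ and $\kappa\in[0,1)$, and put*
$$\beta=\frac{\gamma a}{a-1},\qquad g=\gamma\sum_{j=0}^{T-1}\beta^j,\qquad s=(a-1)\,\frac{g+(a-1)\kappa}{g+a-1}.\tag{2}$$

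(a) Limit. *If $b+K\le B^{\kappa+o(1)}$, every $(b,T)$-rule has $\mathcal E\gtrsim B^{-1-s}$.*

(b) Attainment. *Suppose $s\le\gamma/(1-\gamma)$, which holds whenever $\kappa=0$ or $a\le1/(1-\gamma)$. For every $\varepsilon>0$ and large enough $C_0,p$, some $(b,T)$-rule has $\mathcal E\le B^{-1-s+\varepsilon}$ with probability $1-o(1)$. It uses $b=1$ if $\kappa=0$, and $b=O(B^\kappa\log B)$ otherwise.*

**Theorem 2 (Isotropic features).** *Let $\Lambda=I_d$ with $d\to\infty$ and $d\le B^{1-c}$. Fix $T\ge0$ and put*
$$\mathcal E_T=(d/B)^{1+\gamma+\dots+\gamma^T}.$$

(a) Limit. *If $K\le d/3$ and $b=o(d\log B)$, every $(b,T)$-rule has $\mathcal E\gtrsim\mathcal E_T$.*

(b) Attainment. *For every $\varepsilon>0$ and large enough $C_0,p$, some $(1,T)$-rule has $\mathcal E\le B^\varepsilon\mathcal E_T$ with probability $1-o(1)$.*

A whole gradient at polynomial precision takes $\Theta(d\log B)$ bits. So in Theorem 2, every asymptotically shorter score has the same exponent as a single bit.

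Table 1: **Optimal exponents** for $T=0,1,2$ and in the limit $T\to\infty$.

| Problem | $\gamma$ | Isotropic: power of $d/B$ | $a=2$, $\kappa=0$: power of $1/B$ |
|---|---|---|---|
| Logistic regression | 1/2 | 1, 3/2, 7/4, …, 2 | 1, 4/3, 3/2, …, 2 |
| Least squares | 3/4 | 1, 7/4, 37/16, …, 4 | 1, 10/7, 38/23, …, 2 |
| Either, with weights | 1 | 1, 2, 3, …, ∞ | 1, 3/2, 7/4, …, 2 |

Both theorems follow from two bounds that hold for every spectrum. A *schedule* is a sequence of integers $\min(B,d)\ge k_1\ge k_2\ge\cdots\ge1$ of fixed length. Its *noise levels* are
$$\Delta_0=1,\qquad \Delta_j=(\Delta_{j-1}k_j/B)^\gamma .\tag{3}$$
They are non-increasing, by induction. Write $\tau(k)=\sum_{i>k}\lambda_i$.

### 3.2 Repricing

**Proposition 1 (Upper bound).** *Let $k_1,\dots,k_m$ be a schedule with $k_1\le B^{1-c}$, and set $k_{m+1}=0$. For every $\varepsilon>0$ and large enough $C_0,p$, some $(1,m)$-rule has, with probability $1-o(1)$,*
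$$\mathcal E\le B^{\varepsilon}\max_{0\le j\le m}\frac{\Delta_j\,\tau(k_{j+1})}{B}.$$
*All feedback steps with $k_j\le k$ can be replaced by $O(k\log B)$ further bits per example.*

The rule first samples $B$ examples from $Q_0$. At step $j$ it measures the first $k_j$ coordinates of $e(w)$ and computes a price vector for this deficit. It then accepts fresh examples with probabilities tilted by that price. The new batch removes the deficit in expectation and adds noise of level $\Delta_j$.

In total the rule selects $B+o(B)$ examples, or $O(B)$ in the weighted case. For losses of the form $F(u)-yu$, the rule of Theorem 1(b) also works if it sees the trained model $\theta(w)$ in place of $e(w)$ (Appendix A.2).

### 3.3 What no score can predict

**Proposition 2 (Lower bound).** *Let $k_1,\dots,k_{T+1}$ be a schedule with $k_{T+1}\to\infty$, $K\le k_{T+1}/3$ and $b=o(k_{T+1}\log B)$. Every $(b,T)$-rule has*
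$$\mathcal E\gtrsim\min_{0\le j\le T}\frac{\Delta_j\,k_{j+1}\lambda_{k_{j+1}}}{B}.$$

The proof tracks the distance from the final coefficient vector $(w_i\rho_i)_i$ to the span of the first $j$ feedback queries. If the final error is small, one query can reduce the normalized squared distance only as fast as (3) allows. The main tool says that a combination of examples outside this span stays random, even if it was chosen after reading the scores.

**Theorem 3 (New combinations stay random).** *Let $G\in\mathbb R^{N\times k}$ be standard Gaussian, with $k\le N$ and $k\to\infty$. Fix $j\ge1$ and $p'>0$, and let $\sigma=N^{-p'}$. A deterministic protocol does the following.*

- *It adaptively asks at most $b=o(k\log N)$ binary questions about each row.*
- *At $j-1$ moments it chooses a unit vector $u_l$, orthogonal to the earlier ones, and sees $Y_l=G^\top u_l+\sigma\zeta_l$. The $\zeta_l$ are independent standard Gaussians.*
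- *It finally lists $N^{O(1)}$ vectors in $\mathbb R^N$.*

*For every $\varepsilon>0$, with probability $1-o(1)$ uniformly over protocols, every listed $v$ satisfies*
$$\|G^\top v\|\ge N^{-\varepsilon}\sqrt k\ \mathrm{dist}\big(v,\mathrm{span}(u_1,\dots,u_{j-1})\big)-\sigma N\|v\| .$$

## 4 Consequences for selection rules

### 4.1 Q1: Can a better rule on the influence table close the gap?

Suppose the warm-up model and the validation data are independent of the pool, and scores are stored with $O(\log B)$ bits. Then LESS, BIDS, round-robin and the no-arbitrage rule of Anonymous (2027) all have $T=0$. Under a power law, with $B^{o(1)}$ scores and teachers, Theorem 1 gives $\mathcal E\gtrsim1/B$ for these rules and every other use of the table. Sampling from $Q_0$ already attains this exponent.

### 4.2 Q2: More capabilities or more feedback?

Let $a\le1/(1-\gamma)$. By (2), one bit with $T$ feedback steps has the same exponent as $B^{g/(g+a-1)}$ static scores. For logistic regression, one repricing is worth $B^{1/(2a-1)}$ scores per example. At $a=3/2$ this is $\sqrt B$ scores.

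### 4.3 Q3: Should the selected examples have large gradients?

**Corollary 1.** *An unweighted rule that selects only examples with $|\rho|\ge c$ obeys Theorems 1(a) and 2(a) with $\gamma=1/2$, whatever the index $\alpha$.*

For isotropic least squares with one feedback step, such a rule is limited to $(d/B)^{3/2}$, while the optimum is $(d/B)^{7/4}$. Many small gradients deliver a given correction with less variance than a few large ones.

## 5 DISCUSSION, LIMITATIONS AND CONCLUSION

**Discussion.** Once sampling is unbiased, the remaining error points in a random direction that depends on the chosen set. Short scores cannot anticipate this direction. After it has been measured, one score is enough to act on it.

**Limitations.**

1. Features are Gaussian, the ridge penalty is fixed, and the kept fraction is constant.
2. Rates are sharp in the exponent only.
3. The optimal rule uses the population and the target. We do not analyze estimating them.
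4. The lower bound counts gradient sums. It does not treat a full training run on pool data as a single query.
5. When $\kappa>0$ and $s>\gamma/(1-\gamma)$, we do not know whether Theorem 1(a) is tight.

**Conclusion.** Prices can guide gradient matching, and in this model they do so at the optimal exponent. For short scores, that exponent is determined by the spectrum, the supply of small residuals and the number of repricings.

## REFERENCES

Anonymous. High influence is not new influence: A no-arbitrage analysis of multi-capability data selection. Under review at ICLR, 2027.

F. Ayed and S. Hayou. Data pruning and neural scaling laws: Fundamental limitations of score-based algorithms. *TMLR*, 2023.

D. Bakry, F. Bolley, and I. Gentil. Dimension dependent hypercontractivity for Gaussian kernels. *Probability Theory and Related Fields*, 2012.

K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, 1989.

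F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

Q. Dai, D. Zhang, J. W. Ma, and H. Peng. Improving influence-based instruction tuning data selection for balanced learning of diverse capabilities. In *Findings of EMNLP*, 2025.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 2012.

K. Killamsetty et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. In *ICML*, 2021.

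G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. In *ICLR*, 2024.

G. Li, Z. Wang, and J. Zhang. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465, 2024.

Y. Ma, R. Nowak, P. Rigollet, X. Zhang, and X. Zhu. Teacher improves learning by selecting a training subset. In *AISTATS*, 2018.

M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*, 2014.

B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. Morcos. Beyond neural scaling laws: Beating power law scaling via data pruning. In *NeurIPS*, 2022.

M. Xia, S. Malladi, S. Gururangan, S. Arora, and D. Chen. LESS: Selecting influential data for targeted instruction tuning. In *ICML*, 2024.

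## A PROOFS

"With high probability" means with probability $1-o(1)$. Logarithms are natural.

### A.1 Proof of Theorems 1 and 2

**Theorem 2.** Take every $k_j=d$, so that $\Delta_j=(d/B)^{\gamma+\dots+\gamma^j}$. The minimum in Proposition 2 is $\Delta_Td/B=\mathcal E_T$. The maximum in Proposition 1 with $m=T$ is the same, since $\tau(d)=0$ and $\tau(0)=d$.

**Theorem 1.** For $s'\in(0,a-1)$, define $\psi_0=0$ and
$$\phi_j=\frac{s'-\psi_{j-1}}{a-1},\qquad \psi_j=\gamma(\psi_{j-1}+1-\phi_j)=\beta\psi_{j-1}+\gamma\Big(1-\frac{s'}{a-1}\Big).$$
The $\psi_j$ increase, and the $\phi_j$ decrease from $\phi_1<1$. Moreover $\psi_T=g\,(1-s'/(a-1))$. Hence $\phi_{T+1}$ is strictly increasing in $s'$ and equals $\kappa$ at $s'=s$. Note that $s<a-1$.

As long as $\phi_j>0$, put $k_j=\lceil B^{\phi_j}\rceil$. Then $\Delta_j\asymp B^{-\psi_j}$, and
$$\Delta_{j-1}\,k_j\lambda_{k_j}\asymp\Delta_{j-1}\,\tau(k_j)\asymp B^{-s'}.\tag{4}$$

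*(a)* Take $s'>s$. Then $\phi_{T+1}>\kappa$, so Proposition 2 applies, and (4) gives $\mathcal E\gtrsim B^{-1-s'}$. Let $s'\downarrow s$.

*(b)* If $s=0$, use Proposition 1 with $m=0$. Otherwise take $0<s'<s$. The increment $\psi_j-\psi_{j-1}$ is an affine function of $\psi_{j-1}$. It is positive at $0$. It is also positive at $s'$, because $s'<\gamma/(1-\gamma)$. So there is a first index $m$ with $\psi_m\ge s'$.

Apply Proposition 1 to $k_1,\dots,k_m$. By (4) and $\Delta_m\tau(0)=O(B^{-s'})$, the maximum is $O(B^{-1-s'})$. Since $\phi_{T+1}<\kappa$, every step after the $T$-th can be replaced by scores. If $\kappa=0$, there is no such step. Now choose $s'$ close to $s$.

It remains to check the two sufficient conditions. If $a\le1/(1-\gamma)$, then $s<a-1\le\gamma/(1-\gamma)$. If $\kappa=0$ and $T\ge1$, the recursion with $s'=s$ gives $s=\psi_T\le\gamma(s+1)$. □

### A.2 Proof of Proposition 1

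We work with the whitened error $\bar e=\Lambda^{-1/2}e(w)$.

**Step 1: a priced sampling law.** We claim that there is $c_1>0$ with the following property. For each $t$ allowed in the second bound of (A2), and each $z\in\mathbb R^d$ with $\|z\|\le c_1t$, some law $Q$ satisfies
$$dQ/dP\le Ct^{-\alpha},\qquad |\rho|\le t\ \ Q\text{-a.s.},\qquad \mathbb E_Q[\rho\xi]=z .$$

Let $\nu$ be the law of $\xi$ given $x\in\mathcal X$. Its density relative to the Gaussian is at most $1/c$. So $\mathbb E_\nu|u^\top\xi|\ge c_2>0$ for all unit $u$. Put $c_1=cc_2/2$. The convex function
$$\pi\mapsto\mathbb E_\nu\log\cosh(\pi^\top\xi)-\pi^\top z/(ct)$$
is then coercive. Its minimizer $\pi$, the price, satisfies $ct\,\mathbb E_\nu[\tanh(\pi^\top\xi)\,\xi]=z$.

Draw $\xi\sim\nu$. Then draw $y$ from a mixture of the two laws $P(\cdot\mid x,\ ct\le\pm\rho\le t)$. Their mean residuals are at least $ct$ and at most $-ct$. So the mixture can be chosen with $\mathbb E[\rho\mid x]=ct\tanh(\pi^\top\xi)$. The density bound follows from (A2), which proves the claim.

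**Step 2: correction batches.** For $r\in(0,1]$, a batch consists of $n$ independent draws from such a law, with the following parameters.

| Case | $t$ | $n$ | Weight |
|---|---|---|---|
| $\alpha<\infty$ | $r^{1/(1+\alpha)}$ | $\lceil Bt^\alpha\rceil$ | 1 |
| $\alpha=\infty$ | 1 | $\lceil Br\rceil$ | 1 |
| Weighted | 1 | $B$ | $r$ |

In every case $n=\lceil Br^{2-2\gamma}\rceil$. The batch sum $\sum_iw_i\rho_i\xi_i$ can be given any mean of norm at most $c_1rB$. If $Br^{2-2\gamma}\ge1$, each of its coordinates has variance at most $CBr^{2\gamma}$.

Rejection sampling produces the batch with one bit per examined example. If $n\to\infty$, then $O(B)$ fresh examples suffice with high probability. For large $C_0$, we may therefore analyze the rule as if the supply were unlimited.

**Step 3: the rule.** Fix a small $\varepsilon'>0$. Define $\tilde\Delta_0=1$ and
$$r_j^2=\tilde\Delta_{j-1}k_jB^{\varepsilon'-1},\qquad\tilde\Delta_j=r_j^{2\gamma}.$$
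The $\tilde\Delta_j$ are non-increasing, and $\tilde\Delta_j\le B^{m\varepsilon'}\Delta_j$. Also $r_j\to0$. Since $\tilde\Delta_j\le\tilde\Delta_{j-1}$, we have $Br_j^{2-2\gamma}\ge B^{\varepsilon'}$. So Step 2 applies, and unweighted correction batches have size $o(B)$.

Batch 0 consists of $B$ draws from $Q_0$. By (A1), it leaves an error $\eta_0=\bar e$ whose coordinates have second moment at most $CB$.

At step $j$, measure the first $k_j$ coordinates of $\bar e$. Add a batch with parameter $r_j$ whose mean is minus the measured vector, padded with zeros. Call the step *feasible* if that vector has norm at most $c_1r_jB$. If it is not feasible, use mean zero.

The measurement uses either one feedback query or the first $k_j$ coordinates of each selected example, rounded to $O(\log B)$ bits each. In both cases its error can be made smaller than any fixed power of $1/B$. Let $\eta_j$ be the centered batch sum plus this negligible error. Its coordinates have second moment at most $CB\tilde\Delta_j$.

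**Step 4: the error.** Suppose the earlier steps were feasible. Then the first $k_j$ coordinates of $\bar e$ before step $j$ are those of $\eta_{j-1}$. The expected squared norm of the latter is at most
$$CB\tilde\Delta_{j-1}k_j=CB^{-\varepsilon'}(r_jB)^2 .$$
By Markov's inequality, all steps are feasible with high probability.

At the end, a coordinate $i\in(k_{j+1},k_j]$ of $\bar e$ equals $\sum_{l\ge j}\eta_{l,i}$, where $k_0=d$. Therefore
$$\mathbb E\big[\|e(w)\|^2;\ \text{all steps feasible}\big]\le CB\sum_{j=0}^m\tilde\Delta_j\,\tau(k_{j+1}).\tag{5}$$
Markov's inequality and (1) finish the proof. □

**Training as feedback.** Let $\ell(u,y)=F(u)-yu$, and use the schedule of Theorem 1(b). After batch $j<m$, the trained model $\theta=\theta(w)$ satisfies
$$-e(w)=B\mu(\theta-\theta^\dagger)+\sum_iw_i\big[F'(\theta^\top x_i)-F'(\theta^{\dagger\top}x_i)\big]x_i .$$
The selected features are independent, with laws fixed in advance. The rule can thus replace the sum by its expectation, viewed as a function of $\theta$.

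On the ball $\|\theta-\theta^\dagger\|\le r$, symmetrization and contraction bound the mean squared supremum of this error by $CBr^2\operatorname{tr}\Lambda$ in each whitened coordinate. Here $\operatorname{tr}\Lambda=O(1)$. Since $\psi_j<s'$, for small $\varepsilon'$ the bound (5), stopped at batch $j$, places $\theta$ with high probability in the ball with $r^2=B^{\varepsilon'-1}\tilde\Delta_j\le\tilde\Delta_{j+1}$. The error is therefore absorbed in $\eta_{j+1}$.

### A.3 Proof of Theorem 3

We need two lemmas about random rows $g_1,\dots,g_N\in\mathbb R^k$ of a matrix $G$. The first is the argument of Ball (1989) for vector-valued rows.

**Lemma 1.** *Let the $g_i$ be independent, with densities $f_i\le M_i$. Let $u_1,\dots,u_j\in\mathbb R^N$ be orthonormal, and put $h_i=\sum_lu_{l,i}^2$. Then $(G^\top u_l)_{l\le j}$ has a density bounded by $e^{kj/2}\prod_iM_i^{h_i}$.*

*Proof.* We use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). It states that if linear maps $J_i$ and numbers $c_i>0$ satisfy $J_iJ_i^*=I$ and $\sum_ic_iJ_i^*J_i=I$, then
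$$\int\prod_i(\varphi_i\circ J_i)^{c_i}\le\prod_i\Big(\int\varphi_i\Big)^{c_i}\quad\text{for all integrable }\varphi_i\ge0 .$$

Let $H$ be the space of $N\times k$ matrices whose columns are orthogonal to all $u_l$. The density at a point is $\int_H\prod_if_i(z_i+\Omega_i)\,d\Omega$ for some shifts $z_i$, where $\Omega_i$ is row $i$ of $\Omega$.

Put $c_i=1-h_i$. Bound each factor with $c_i=0$ by $M_i$. For the others, the maps $J_i\Omega=\Omega_i/\sqrt{c_i}$ satisfy the hypothesis. Taking $\varphi_i=f_i(z_i+\sqrt{c_i}\,\cdot)^{1/c_i}$ gives the bound $\prod_ic_i^{-kc_i/2}M_i^{h_i}$. Finally, $c_i^{-c_i}\le e^{h_i}$ and $\sum_ih_i=j$. □

Write $h(\cdot)$ for differential entropy. Let $\mathrm{TC}(G)$ be the relative entropy of the law of $G$ with respect to the product of its row marginals.

**Lemma 2.** *Let the $g_i$ have any joint law with finite second moments. Let $u$ be a unit vector, and let $Y=G^\top u+\sigma\zeta$ with $\zeta$ an independent standard Gaussian. With $M=\sum_iu_i^2\,\mathbb E\|g_i\|^2/k$,*
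$$e^{h(Y)/k}\le\sqrt{2\pi e}\,\Big(\sigma+2\sqrt{M\,(1+\mathrm{TC}(G)/k)}\Big).$$

*Proof.* The density of $Y$ is smooth and positive. So $Y=\Psi(Z)$, where $Z$ is standard Gaussian and $\Psi$ is the increasing triangular transport. Change of variables, Jensen's inequality and Gaussian integration by parts give the dimensional Talagrand inequality (Bakry et al., 2012):
$$h(Y)-h(Z)=\mathbb E\sum_l\log\partial_l\Psi_l(Z)\le k\log\frac{\mathbb E\langle Y,Z\rangle}{k}.$$

Let $Z'=(Z+Z'')/\sqrt2$, with $Z''$ an independent standard Gaussian. Then $I(G;Z')\le I(Z;Z')\le k$. Superadditivity of relative entropy with respect to product measures gives
$$\sum_iI(g_i;Z')\le\mathrm{TC}(G)+I(G;Z')\le\mathrm{TC}(G)+k .$$

A law with mean $z$ has relative entropy at least $\|z\|^2/2$ from the standard Gaussian. Hence $\mathbb E\|\mathbb E[Z'\mid g_i]\|^2\le2I(g_i;Z')$, and
$$|\mathbb E\langle g_i,Z\rangle|=\sqrt2\,|\mathbb E\langle g_i,Z'\rangle|\le2\sqrt{\mathbb E\|g_i\|^2\;I(g_i;Z')}.$$
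By Cauchy–Schwarz, $\mathbb E\langle Y,Z\rangle\le\sigma k+2\sqrt{kM(\mathrm{TC}(G)+k)}$. □

Now consider a protocol as in Theorem 3, and let $\Gamma$ denote standard Gaussian measure. Let $p_l$ be the conditional density of $Y_l$ given the preceding transcript, evaluated at $Y_l$.

**Step 1: the answer densities are not too large.** Consider a transcript with $n\le j$ answers. It determines $u_1,\dots,u_n$, and a product set $A=\prod_iA_i$ of matrices consistent with its bits. Its density is
$$f=\Gamma(A)\,f_A,$$
where $f_A$ is the density of $(G^\top u_l+\sigma\zeta_l)_{l\le n}$ at the recorded answers, for $G\sim\Gamma(\cdot\mid A)$.

Apply Lemma 1 with $M_i=(2\pi)^{-k/2}/\Gamma(A_i)$. Adding noise does not increase a density bound. Since $h_i\in[0,1]$ and $\sum_ih_i=n$,
$$f_A\le\prod_i\Gamma(A_i)^{-h_i}\le\sum_{|S|=n}\ \prod_{i\in S}\Gamma(A_i)^{-1}.$$

Define a second process. Its bits are computed from a Gaussian matrix. Each of its answers is drawn from the true conditional law given the transcript, without looking at that matrix. Its transcript has density $f'=\Gamma(A)\prod_{l\le n}p_l$.

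In this process, the matrix has law $\Gamma(\cdot\mid A)$ given the transcript. So a question about row $i$ multiplies $1/\Gamma(A_i)$ by at most 2 in conditional expectation. It follows that $\mathbb E_{f'}\prod_{i\in S}\Gamma(A_i)^{-1}\le2^{bn}$. Because $f\prod_lp_l=f'f_A$, we obtain
$$\mathbb E\prod_{l\le n}p_l=\mathbb E_{f'}f_A\le(N2^b)^n.\tag{6}$$

**Step 2: the answer densities are not too small.** Condition on the transcript just before answer $n+1$. The posterior of $G$ has density at most $\sigma^{-kn}/f_A$ with respect to the product measure $\Gamma(\cdot\mid A)$. Its relative entropy from that measure is an upper bound on its $\mathrm{TC}$.

We have $f_A=(f/f')\prod_lp_l$ and $\mathbb E\log(f/f')\ge0$. So the posterior satisfies
$$\mathbb E\,\mathrm{TC}\le kn\log(1/\sigma)+\sum_{l\le n}h(Y_l)\le Ck\log N .$$
The last inequality uses $\mathbb E\|Y_l\|^2\le4Nk$ and the Gaussian maximum-entropy bound.

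Apply Lemma 2 to the posterior. Its parameter $M$ has expectation at most $\mathbb E\max_i\|g_i\|^2/k\le C\log N$. By Jensen's inequality,
$$\mathbb E[-\log p_{n+1}]\le Ck\log\log N .$$

Let $\Theta=-\log\prod_{l<j}p_l$. Then $\mathbb E\Theta\le Ck\log\log N$. By (6), its negative part satisfies
$$\mathbb E\Theta^-\le\log(1+\mathbb Ee^{-\Theta})\le1+j(b+\log N).$$
Since $k\to\infty$ and $b=o(k\log N)$, we get $\mathbb E\Theta^+=o(k\log N)$. Put $\delta=\varepsilon/3$. By Markov's inequality, the event
$$\mathcal H=\Big\{\prod_{l<j}p_l\ge N^{-\delta k}\Big\}$$
has probability $1-o(1)$.

**Step 3: small balls.** Fix a position in the list, and let $v$ be the vector there. Let $V=\mathrm{span}(u_1,\dots,u_{j-1})$. The claim is trivial if $v\in V$. Otherwise extend the protocol by a query $u_j$ along the component of $v$ orthogonal to $V$. This leaves $\mathcal H$ unchanged. For a vector $z$ determined by the earlier transcript,
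$$G^\top v=\mathrm{dist}(v,V)\,(Y_j-z)-\sigma\sum_{l\le j}\langle v,u_l\rangle\zeta_l .$$

On $\mathcal H$, either $\prod_{l\le j}p_l\ge N^{\delta k}$ or $p_j\le N^{2\delta k}$. A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(5r)^k$. So (6) gives, for large $N$,
$$\mathbb P\big(\mathcal H,\ \|Y_j-z\|\le N^{-3\delta}\sqrt k\big)\le(N2^b)^jN^{-\delta k}+(5N^{-\delta})^k\le N^{-\delta k/2}.$$

Since $k\to\infty$, we may take a union bound over the list. Use the same $\zeta_j$ in every extension. Then $\sum_{l\le j}\|\zeta_l\|^2\le N^2$ with high probability, which bounds the noise term by $\sigma N\|v\|$. □

### A.4 Proof of Proposition 2 and Corollary 1

For unweighted rules we may assume $\alpha<\infty$. The case $\alpha=\infty$ follows by letting $\alpha\to\infty$, because only the first bound in (A2) is used.

**Step 1: the answers.** Orthonormalize the feedback queries into $u_1,\dots,u_T$, adding arbitrary directions if a query is redundant or unused. Put $V_j=\mathrm{span}(u_1,\dots,u_j)$.

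Let $\Xi$ have rows $\xi_i$. Put $Y_l=\Xi^\top u_l+\sigma\zeta_l$, where $\sigma=N^{-p'}$ and the constant $p'$ is large. Answer the $j$-th query $v$ by $\sum_{l\le j}\langle v,u_l\rangle\Lambda^{1/2}Y_l$. These answers are admissible with high probability.

**Step 2: the distances.** Let $\mathcal A$ be the set of all vectors $(w_i\rho_i)_i$ with $w\in\{0,1\}^N$, or $w\in[0,1]^N$ in the weighted case. Let $v^*\in\mathcal A$ correspond to the output. Define
$$D_j=\mathrm{dist}(v^*,V_j)^2/B\quad(0\le j\le T),\qquad D_{T+1}=0 .$$

For a small constant $t_0$, with high probability at most $B/2$ examples have $|\rho_i|\le t_0$. The others carry weight at least $B/2$. By Cauchy–Schwarz,
$$D_0\ge t_0^2B/(4N)\ge c.\tag{7}$$

We will show that, for $1\le j\le T+1$ and $k=k_j$,
$$D_{j-1}\lesssim\frac{B\,\mathcal E}{k\lambda_k}+D_j+\frac BkD_j^{1/\gamma}+B^{-T-1}.\tag{8}$$

**Step 3: a Gaussian block.** Let $W$ be the subspace of the first $k$ whitened coordinates that is orthogonal to the $K$ label directions and to $\Lambda^{\pm1/2}\theta^\dagger$. Then $k/2\le\dim W\le k$. Let $G$ collect the $W$-components of the $\xi_i$.

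Condition on the labels, on the rule's randomness, and on the components of all $\xi_i$ and $\zeta_l$ orthogonal to $W$. The residuals and $\mathcal A$ are now fixed, and $G$ is standard Gaussian. The rule becomes a protocol of the kind in Theorem 3. We may assume $\|(\rho_i)_i\|\le B$, which holds with high probability.

For a unit vector $z\in W$, we have $z^\top\Xi^\top v^*=(\Lambda^{-1/2}z)^\top e(w)$. With (1), this gives
$$\|G^\top v^*\|^2\le CB^2\mathcal E/\lambda_k.\tag{9}$$

**Step 4: a list fixed before answer $j$.** Let $j\le T$. The space $V_j$ is determined before answer $j$ arrives. Take a $\sigma$-net of its ball of radius $B$, and for each net point list a nearest element of $\mathcal A$. This list has $N^{O(1)}$ entries. For $j=T+1$, list only $v^*$.

In both cases some listed $v^\circ$ is close to $v^*$. Precisely, $z=v^\circ-v^*$ satisfies
$$\|z\|\le2\sqrt{BD_j}+2\sigma .$$
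For $j\le T$, this follows by taking the net point nearest to the projection of $v^*$ on $V_j$.

Theorem 3, applied to $v^\circ$, and the triangle inequality give
$$kBD_{j-1}\lesssim\|G^\top v^*\|^2+\|G^\top z\|^2+k\|z\|^2+(\sigma NB)^2.\tag{10}$$

**Step 5: nearby selections differ in few examples.** Put $D=\|z\|^2/B$, and let $n$ be the number of nonzero entries of $z$. We claim that
$$n\lesssim BD^{1/\gamma-1}.\tag{11}$$
This is immediate if $\gamma=1$, $D\ge1$ or $z=0$. Otherwise each nonzero entry of $z$ is $\pm\rho_i$.

With high probability, $\#\{i:|\rho_i|\le t\}\le CBt^\alpha\log^2B$ for all $t\le1$. To see this, apply Markov's inequality at the $O(\log B)$ dyadic values $t\ge B^{-2/\alpha}$, and note that with high probability no residual is smaller. Hence $n\lesssim Bt^\alpha+BD/t^2$. The choice $t=D^{1/(2+\alpha)}$ proves (11), since $\alpha/(2+\alpha)=1/\gamma-1$.

The Gaussian operator-norm bound and a union bound over supports show that, with high probability,
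$$\|G^\top z\|^2\le C(k+n\log N)\|z\|^2$$
for all $n$ and all $n$-sparse $z$. So $\|G^\top z\|^2\lesssim kBD+B^2D^{1/\gamma}$. Insert this and (9) into (10), and divide by $kB$. For large $p'$, this yields (8).

**Step 6: backward induction.** Fix $\varepsilon\in(0,1)$. Consider the event that $\mathcal E$ is at most $B^{-\varepsilon}$ times the minimum in Proposition 2. On it, the first term of (8) is at most $B^{-\varepsilon}\Delta_{j-1}$. So is the last term, because $\Delta_{j-1}\ge B^{-T}$.

The case $j=T+1$ gives $D_T\lesssim B^{-\varepsilon}\Delta_T$. Suppose $D_j\lesssim B^{-\varepsilon}\Delta_j$. We have $\Delta_j\le\Delta_{j-1}$, and $(B/k_j)\Delta_j^{1/\gamma}=\Delta_{j-1}$ by (3). So (8) gives $D_{j-1}\lesssim B^{-\varepsilon}\Delta_{j-1}$.

We arrive at $D_0\lesssim B^{-\varepsilon}$, which contradicts (7). The event therefore has probability $o(1)$, and Proposition 2 follows.

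For Corollary 1, restrict $\mathcal A$ to selections of examples with $|\rho_i|\ge c$. Then $n\le BD/c^2$, which is (11) with $\gamma=1/2$. The rest of the proof is unchanged. □
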